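\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Q}{{\rm Q}}
\newcommand{\e}{{\rm e}}

\begin{document}
\title{Unit Asymptotic Multiuser Efficiency at Asymptotically Maximal Load in Synchronous CDMA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider synchronous CDMA with spreading gain $N$, equal powers and designed signatures. We show that the largest number of Binary Phase Shift Keying (BPSK) users that can all have asymptotic multiuser efficiency one is $\frac12N\log_2N+O(N\log\log N)$. This agrees to first order with the noiseless limit for binary signatures. For every sufficiently large $N$, the lower bound is attained by explicit binary antipodal signatures and a detector that uses $N(\log N)^{O(1)}$ arithmetic operations. At every Signal to Noise Ratio (SNR) $\gamma\ge20N$, its bit-error rate is at most $1+\e^{-\gamma/10}$ times that of a single user. The upper bound holds for all real signatures. More generally, when $\Gamma=\min\{N,\gamma\}$ is large, the largest load at which real signatures keep every bit-error rate within a factor two of the single-user value is $\frac12\log_2\Gamma+O(\log\log\Gamma)$. For every fixed finite alphabet of integers, we also find the asymptotic size of the largest binary antipodal detecting matrix and prove that unit efficiency is attainable with asymptotically the same number of users.
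\end{abstract}

\section{Introduction}

The asymptotic multiuser efficiency, introduced by Verd\'u \cite{verdu86}, is the fraction of a user's energy that remains effective against multiuser interference at high SNR. Tse and Verd\'u \cite{tse} showed that, with random spreading and optimum detection, it tends to one at every fixed load $K/N$, where $K$ is the number of users and $N$ is the spreading gain. Sedaghat, M\"uller and Marvasti \cite{smm} asked how fast the load may grow before this property is lost. In terms of
\begin{equation}
\zeta=\frac{K}{N\log_3K},
\end{equation}
they proved that the efficiency tends to one for $\zeta<\frac38$ with random binary antipodal spreading and for $\zeta<\frac12$ with Gaussian spreading. They also related the question to detecting matrices in the coin weighing problem. Such a matrix separates all data vectors in the absence of noise. Binary detecting matrices exist for $\zeta<\frac{\log_23}{2}\approx0.792$, and this constant is optimal \cite{er,lind65,cm}. As stressed in \cite{smm}, however, a detecting matrix may have vanishing efficiency.

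This leaves two questions. The first is whether any signatures retain single-user performance up to the noiseless limit. The second is whether a receiver of moderate complexity can realize that performance, since optimum detection is NP-hard in general \cite{verdu89}. The known designs fall into two classes. The tree-structured signatures of Ross and Taylor \cite{ross} have unit efficiency and a fast detector \cite{learned}, but their load is below $4/3$. Errorless codes for overloaded CDMA \cite{chang,pad,kul} reach logarithmic loads, but they are designed for the noiseless channel. For example, the antipodal code in \cite{kul} has $\frac12N\log_2N+1$ users, but two of its signatures differ in a single chip, so its efficiency is at most $4/N$. To our knowledge, the loads in \cite{smm} are the largest at which efficiency tending to one has been established for any signatures.

In this paper both questions are answered affirmatively for synchronous users of equal power. For all large $N$ we construct binary antipodal signatures for
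\begin{equation}\label{Kmain}
K\ge\tfrac12N\log_2N-4N\log_2\log_2N-O(N)
\end{equation}
BPSK users with efficiency exactly one. We give a detector of nearly linear complexity whose bit-error rate, divided by that of a single user, tends to one at high SNR. A packing argument shows that the efficiency of all real signatures tends to zero beyond $\zeta=\frac{\log_23}{2}$, so this is the exact threshold for designed spreading. We then determine the largest load to first order at finite SNR, and for all finite integer alphabets. The constants in the main construction are large. We therefore add a second construction, valid for every power of two $N\ge2$, with $N(\log_2N+3)/4$ users, unit efficiency and a detector of quadratic complexity.

Several ingredients come from earlier work. The nested Hadamard structure is that of Cantor and Mills \cite{cm} and Chang and Weldon \cite{chang}. Protecting each level of a lattice chain by a code follows Construction~D of Barnes and Sloane \cite{bs}. The lifting of a binary decoder to integer data, and Reed--Solomon checks written in binary digits, appear in work on coin weighing with wrong answers \cite{bshouty,emp}. The use of polynomials to limit overlaps is due to Kautz and Singleton \cite{ks}; see also \cite{devore}. The closest overall strategy is that of Li and Wang \cite{liwang}, who combine a Kronecker product with a Hadamard matrix and a second stage for sparse errors. They obtain approximate recovery under bounded perturbations, with a number of measurements that is optimal up to a constant factor. Here we need exact recovery, the best constant and no loss of minimum distance, so almost all chips must serve both stages at once. The main new step achieves this by filling most of every signature with Walsh sequences that vanish modulo the lattices used in the first stage.

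Section II presents the constructions and the converse bounds. Section III treats detecting matrices for general alphabets. Section IV concludes the paper.

\section{Optimum asymptotic multiuser efficiency of designed spreading}

The received vector is
\begin{equation}\label{model}
\bm y=\bm H\bm b+\bm n,
\end{equation}
where $\bm H$ is a real $N\times K$ matrix with unit-norm columns $\bm h_\mu$, the data vector $\bm b$ is uniform on $\{\pm1\}^K$, and $\bm n\sim\mathcal N(\bm 0,\gamma^{-1}\bm I)$ is independent of $\bm b$. A user who is alone on the channel has bit-error rate $\Q(\sqrt\gamma)$, where $\Q$ is the Gaussian tail function. The smallest of the users' optimum asymptotic efficiencies is \cite{verdubook}
\begin{equation}
\eta(\bm H)=\min_{\bm x\in\{0,\pm1\}^K\setminus\{\bm 0\}}\|\bm H\bm x\|^2\le1 .
\end{equation}
We call $\bm H$ \emph{binary antipodal} if its entries are $\pm1/\sqrt N$. Complexity is counted in real arithmetic operations, comparisons, roundings and finite-field operations.

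For a power of two $h$, let $\bm W_h$ be the Sylvester--Hadamard matrix of order $h$. Its columns are the Walsh vectors $\bm w^h_0=\bm 1,\bm w^h_1,\dots,\bm w^h_{h-1}$, and $\bm W_{mh}=\bm W_m\otimes\bm W_h$.

\subsection{Binary antipodal spreading at asymptotically maximal load}

We describe the construction for a general alphabet, as this will be needed in Section III. Let $\cA\subseteq\{0,\dots,q-1\}$ have at least two elements, let $\cD=\cA-\cA$, and let $\Delta$ be the least positive element of $\cD$. The efficiency for this alphabet is
\begin{equation}
\eta_\cA(\bm H)=\Delta^{-2}\min_{\bm x\in\cD^K\setminus\{\bm 0\}}\|\bm H\bm x\|^2\le1 .
\end{equation}
A \emph{seed} for $\cA$ is a matrix $\bm G\in\{0,1\}^{m\times r}$, with $m\ge q$ a power of two, such that
\begin{equation}\label{seed}
\bm G\bm x\notin\bm W_m\ZZ^m\qquad\text{for all }\bm x\in\cD^r\setminus\{\bm 0\}.
\end{equation}
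Its \emph{rate} is $\rho=r/(m\log_2m)$. BPSK corresponds to $\cA=\{0,1\}$, for which $\bm G=(0,1)^T$ is a seed of rate $\frac12$. The reader may keep this case in mind.

Fix an alphabet and a seed. In this subsection $N$ is sufficiently large, and implied constants depend only on the alphabet and the seed. Put
\begin{equation}
\lambda=\lceil\log_2N\rceil,\qquad E=300\Delta^2rm,\qquad R=2E\lambda .
\end{equation}
Let $F$ be the least power of two with $F\ge r\lambda^3$, and let $B=F^2$. Let $M=m^L$ be the largest power of $m$ with $\lambda^2BM\le N$. Finally, put $P=\lfloor N/(BM)\rfloor$ and $T=PM$. Then
\begin{equation}\label{par}
\lambda^2\le P<m\lambda^2\le F,\qquad R\le\frac{P}{100},\qquad
\log_2M=\log_2N-8\log_2\lambda-O(1).
\end{equation}

The users will form $B$ groups. Within a group they are separated by an inner matrix with $T$ rows, which tolerates a moderate amount of noise. The noise may overwhelm a few groups, and these are repaired in a second stage. We begin with the code used in the inner matrix.

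\begin{lemma}\label{code}
Let $k'$ and $e$ be positive integers with $k'+2e\le2^\lambda$. There is an explicit matrix $\bm\Pi\in\{0,1\}^{2e\lambda\times k'}$ such that every $\bm d\in\{0,\dots,m-1\}^{k'}$ can be recovered from any word that differs from $(\bm d,\bm\Pi\bm d)\bmod m$ in at most $e$ entries. The recovery, and multiplication of a real vector by $\bm\Pi$ or $\bm\Pi^T$, take $2^\lambda\lambda^{O(1)}$ operations.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

\emph{The inner matrix.} Cut the $T$ coordinates into $P$ consecutive \emph{segments} of length $M$. The first $R$ are \emph{parity segments} and the others are \emph{data segments}. For a \emph{level} $j\in\{1,\dots,L-1\}$, put $h=m^j$. Cut each segment into \emph{blocks} of length $h$, and collect every $m$ consecutive blocks into a \emph{cell}. A cell is a parity cell or a data cell according to its segment. The number of parity cells is $2e_j\lambda$, where
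\begin{equation}
e_j=\frac{EM}{mh}.
\end{equation}
The columns of level $j$ are indexed by the triples $i=(c,\alpha,\iota)$, where $c$ is a data cell, $1\le\alpha<h$ and $1\le\iota\le r$. Their number is
\begin{equation}
k_j=(P-R)M\,\frac rm\,(1-m^{-j}).
\end{equation}
Since $k_j+2e_j\le(r+1)T\le2^\lambda$, Lemma~\ref{code} supplies a matrix $\bm\Pi_j$ with one row for each parity cell and one column for each triple. Every block of the column $\bm a_i\in\{\pm1\}^T$ equals $\bm 1$, with two exceptions:
\begin{itemize}
\item in the cell $c$, the $l$th block equals $\bm w^h_\alpha$ whenever $G_{l,\iota}=1$;
\item in a parity cell $c'$, the first block equals $\bm w^h_1$ whenever $(\bm\Pi_j)_{c',i}=1$.
\end{itemize}
Let $\bm A$ consist of the columns of all levels, and let $k$ be their number. By \eqref{par},
\begin{equation}\label{kbound}
(P-R)M\frac rm(L-2)\le k\le PM\frac rmL\le FM .
\end{equation}
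We write $p(i)$ for the segment containing the data cell of column $i$. Thus $\bm a_i$ equals $\bm 1$ on every data segment other than $p(i)$.

For $1\le j\le L$, let $\Lambda_j$ be the lattice of vectors in $\ZZ^T$ whose consecutive blocks of length $m^j$ all lie in $\bm W_{m^j}\ZZ^{m^j}$. Then $\Lambda_1\supseteq\dots\supseteq\Lambda_L$, and the columns of level $j$ lie in $\Lambda_j$.

\begin{lemma}\label{inner}
Every $\bm d\in\cA^k$ can be recovered from $\bm A\bm d+\bm v+\bm z$, where $\bm v\in\Lambda_L$ and $\bm z\in\RR^T$ are unknown and $\|\bm z\|^2\le EM/(4rm)$.
\end{lemma}
\begin{proof}
We decode the levels in increasing order. Suppose that the levels below $j$ have been decoded and subtracted. What remains is $\bm A_j\bm d^{(j)}+\bm v'+\bm z$, where $\bm A_j$ and $\bm d^{(j)}$ are the parts of level $j$ and $\bm v'\in\Lambda_{j+1}$.

For a cell $c$ and $1\le\alpha<h$, let $\bm\ell_{c,\alpha}(\bm x)\in\RR^m$ list the inner products of the $m$ blocks of $\bm x$ in $c$ with $\bm w^h_\alpha/h$. From $\bm W_{mh}=\bm W_m\otimes\bm W_h$ we get $\bm\ell_{c,\alpha}(\bm v')\in\bm W_m\ZZ^m$. Hence, for a data cell $c$ and a parity cell $c'$,
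\begin{align}
\bm\ell_{c,\alpha}(\bm A_j\bm d^{(j)}+\bm v')&\in\bm G\bm d_{c,\alpha}+\bm W_m\ZZ^m,\label{dat}\\
\bm\ell_{c',1}(\bm A_j\bm d^{(j)}+\bm v')&\in(\bm\Pi_j\bm d^{(j)})_{c'}\,(1,0,\dots,0)^T+\bm W_m\ZZ^m,\label{pty}
\end{align}
where $\bm d_{c,\alpha}\in\cA^r$ holds the symbols with indices $(c,\alpha,\cdot)$. By \eqref{seed}, the vector in \eqref{dat} determines $\bm d_{c,\alpha}$. The entries of any vector in $\bm W_m\ZZ^m$ add up to a multiple of $m$, so the vector in \eqref{pty} determines $(\bm\Pi_j\bm d^{(j)})_{c'}\bmod m$.

The decoder estimates these integer vectors by rounding their noisy versions, and reads off the symbols. If no symbols fit, it chooses arbitrary ones. By orthogonality,
\begin{equation}
\sum_{c,\alpha}\|\bm\ell_{c,\alpha}(\bm z)\|^2\le\frac{\|\bm z\|^2}{h}.
\end{equation}
Rounding therefore fails for at most $4\|\bm z\|^2/h\le e_j/r$ pairs $(c,\alpha)$, and each failure affects at most $r$ symbols. The resulting word differs from $(\bm d^{(j)},\bm\Pi_j\bm d^{(j)})\bmod m$ in at most $e_j$ entries. Lemma~\ref{code} recovers $\bm d^{(j)}$.
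\end{proof}

\emph{The signatures.} Label the columns of $\bm W_B$ as $\bm\omega_g$, where $g=(g_1,g_2)\in\FF_F^2$, and put
\begin{equation}
\phi_g(\xi)=\xi^2+g_1\xi+g_2 .
\end{equation}
Choose distinct $\xi_1,\dots,\xi_P\in\FF_F$. Give the columns of $\bm A$ distinct tags $(\theta_i,\tau_i)\in\{0,\dots,M-1\}\times\FF_F$. These choices are possible by \eqref{par} and \eqref{kbound}.

The users are the pairs $\mu=(g,i)$, and $g$ is the \emph{group} of $\mu$. Cut the first $PMB$ chips into $P$ \emph{frames} of length $MB$. A superscript $(p)$ denotes the restriction to frame or segment $p$. The signature $\bm s_\mu\in\{\pm1\}^N$ is defined by
\begin{equation}\label{sig}
\bm s_\mu^{(p)}=
\begin{cases}
\bm a_i^{(p)}\otimes\bm\omega_g,& p\le R\text{ or }p=p(i),\\[1mm]
\bm w^M_{\theta_i}\otimes\bm\omega_{(\phi_g(\xi_p),\,\tau_i)},&\text{otherwise}.
\end{cases}
\end{equation}
The remaining chips, fewer than $MB$, are set to $+1$. We call the frames of the first kind the \emph{home frames} of $\mu$. The other $P'=P-R-1$ frames are its \emph{carrier frames}, and there $\bm s_\mu^{(p)}$ is called a \emph{carrier}. Let $\bm S$ have columns $\bm s_\mu$, and let $\bm H=\bm S/\sqrt N$. By \eqref{par} and \eqref{kbound}, and since $R/P=O(1/\lambda)$,
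\begin{equation}\label{Kgen}
K=Bk\ge\rho N\left(\log_2N-8\log_2\log_2N\right)-O(N).
\end{equation}

\begin{lemma}\label{overlap}
The signatures have the following properties.
\begin{enumerate}
\item[(a)] Two carriers in the same frame are equal or orthogonal. Two distinct users have equal carriers in at most one frame.
\item[(b)] Fix a user $\mu$ and a group $g'$. In all but at most three carrier frames $p$ of $\mu$, the vector $\bm s_\mu^{(p)}$ is orthogonal to $\bm s_{\mu'}^{(p)}$ for every user $\mu'\ne\mu$ of group $g'$.
\item[(c)] $|\bm h_\mu^T\bm h_{\mu'}|\le\frac14$ for $\mu\ne\mu'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu=(g,i)$ and $\mu'=(g',i')$ be distinct. Carriers are columns of $\bm W_{MB}$, so they are equal or orthogonal. Equality in frame $p$ forces $i=i'$, hence $g\ne g'$, and also $\phi_g(\xi_p)=\phi_{g'}(\xi_p)$. The polynomial $\phi_g-\phi_{g'}$ is nonzero and has degree at most one. So there is at most one such $p$, and it depends only on $g$ and $g'$. This proves (a).

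If $p$ is a carrier frame of $\mu$ and a home frame of $\mu'$, the two vectors are orthogonal unless $\phi_g(\xi_p)=g_1'$. This equation has at most two solutions, which proves (b).

For (c), the inner product receives contributions only from at most $R+2$ home frames, at most one frame with equal carriers, and the remaining chips. Its modulus is at most $(R+4)MB/N\le(R+4)/P\le\frac14$.
\end{proof}

\begin{lemma}\label{detector}
There is a detector using $N(\log N)^{O(1)}$ operations with the following property. Let $\bm y=\bm H\bm d+\bm n$, where $\bm d\in\cA^K$ and $\bm n$ is any vector with $\|\bm n\|^2<\frac38\Delta^2$. Then the output $\hat{\bm d}$ differs from $\bm d$ in at most one entry, and $\hat d_\mu\ne d_\mu$ implies
\begin{equation}\label{alone}
|d_\mu+\bm h_\mu^T\bm n-\hat d_\mu|\le|\bm h_\mu^T\bm n| .
\end{equation}
In particular, $\eta_\cA(\bm H)=1$.
\end{lemma}
\begin{proof}
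Write $\sqrt N\bm y=\bm S\bm d+\bm\nu$. Since $N<(P+1)MB$,
\begin{equation}\label{noise}
\|\bm\nu\|^2<\tfrac38\Delta^2(P+1)MB .
\end{equation}

\emph{Step 1: most groups are decoded.} For each group $g$, apply $\bm I_M\otimes\bm\omega_g^T/B$ to every frame. This maps a carrier to a Walsh vector of length $M$ or to zero. On a home frame, it maps the signature of $(g,i)$ to $\bm a_i^{(p)}$, and the signature of a user of another group to zero. Recall that $\bm a_i^{(p)}=\bm w_0^M$ when $p$ is a carrier frame of $(g,i)$. Modulo $\Lambda_L$, the signature of $(g,i)$ is therefore mapped to $\bm a_i$, and the signatures of other groups are mapped to zero. So we obtain
\begin{equation}
\bm A\bm d_g+\bm v_g+\bm z_g,\qquad\bm v_g\in\Lambda_L,
\end{equation}
where $\bm d_g$ is the data of group $g$ and $\bm z_g$ is the image of $\bm\nu$. Orthogonality of the $\bm\omega_g$ gives
\begin{equation}
\sum_g\|\bm z_g\|^2\le\frac{\|\bm\nu\|^2}{B}\le\tfrac34\Delta^2PM .
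\end{equation}
Apply the decoder of Lemma~\ref{inner} to every group, with an arbitrary output in $\cA^k$ if it fails. Call the result $\bm d'$. Group $g$ is correct when $\|\bm z_g\|^2\le EM/(4rm)=75\Delta^2M$. The number $t$ of incorrect groups thus satisfies
\begin{equation}\label{tb}
t\le P/100 .
\end{equation}
The detector need not know which groups are incorrect.

\emph{Step 2: all users but one are decoded.} For every user $\mu$ and each of its carrier frames $p$, compute
\begin{equation}
X_{\mu,p}=d'_\mu+\frac1{MB}\big(\bm s_\mu^{(p)}\big)^T\big(\sqrt N\bm y-\bm S\bm d'\big)^{(p)} .
\end{equation}
Interference in $X_{\mu,p}$ comes only from other users in incorrect groups. By Lemma~\ref{overlap}(b), for all but at most $3t$ of these frames,
\begin{equation}\label{clean}
X_{\mu,p}=d_\mu+\varepsilon_{\mu,p},\qquad
\varepsilon_{\mu,p}=\frac1{MB}\big(\bm s_\mu^{(p)}\big)^T\bm\nu^{(p)} .
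\end{equation}
Let $\psi(x,x')=\min\{|x-x'|,\Delta\}$, which is a metric. Choose $d''_\mu\in\cA$ to minimize $\sum_p\psi(X_{\mu,p},d''_\mu)$. If $d''_\mu\ne d_\mu$, then $\psi(d_\mu,d''_\mu)=\Delta$, and the triangle inequality gives
\begin{equation}\label{half}
\sum_p\psi(X_{\mu,p},d_\mu)\ge\tfrac12P'\Delta .
\end{equation}

Suppose that two users are wrong in $\bm d''$. For each of them, discard the frames in which \eqref{clean} fails and the possible frame in which their carriers are equal. Let $\mathcal I$ be the set of remaining pairs $(\mu,p)$, so that $|\mathcal I|\le2P$. Each discarded term of \eqref{half} is at most $\Delta$. By \eqref{par} and \eqref{tb},
\begin{equation}
\sum_{(\mu,p)\in\mathcal I}|\varepsilon_{\mu,p}|\ge(P'-6t-2)\Delta\ge0.9P\Delta .
\end{equation}
The carriers indexed by $\mathcal I$, extended by zeros to length $N$, are pairwise orthogonal and have squared norm $MB$. The inequalities of Bessel and Cauchy--Schwarz yield
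\begin{equation}
\|\bm\nu\|^2\ge MB\sum_{(\mu,p)\in\mathcal I}\varepsilon_{\mu,p}^2\ge MB\,\frac{(0.9P\Delta)^2}{2P}=0.405\,\Delta^2PMB .
\end{equation}
This contradicts \eqref{noise}, since $P\ge100$. Hence $\bm d''$ has at most one wrong entry.

\emph{Step 3: the last error.} Among the vectors of $\cA^K$ that differ from $\bm d''$ in at most one entry, let $\hat{\bm d}$ minimize $\|\bm y-\bm H\hat{\bm d}\|$. The true vector is a candidate. So $\bm x=\bm d-\hat{\bm d}$ has at most two nonzero entries, and
\begin{equation}\label{closer}
\|\bm H\bm x+\bm n\|\le\|\bm n\| .
\end{equation}
It follows that $\|\bm H\bm x\|^2\le4\|\bm n\|^2<\frac32\Delta^2$. If $\bm x$ had two nonzero entries, Lemma~\ref{overlap}(c) would give $\|\bm H\bm x\|^2\ge\frac34\|\bm x\|^2\ge\frac32\Delta^2$. So it has at most one. If this is entry $\mu$, then \eqref{closer} is equivalent to \eqref{alone}.

Finally, \eqref{alone} with $\hat d_\mu\ne d_\mu$ requires $\|\bm n\|\ge\Delta/2$. The open balls of radius $\Delta/2$ around the points $\bm H\bm d$ are therefore disjoint, which means that $\eta_\cA(\bm H)=1$. The operations are counted in Appendix B.
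\end{proof}

Condition \eqref{alone} says that user $\mu$ would suffer an error, or a tie, even if it were alone on the channel with the same noise. We can now state the main result.

\begin{theorem}\label{main}
For every sufficiently large $N$ there is an explicit binary antipodal $N\times K$ matrix $\bm H$ with
\begin{equation}
K\ge\tfrac12N\log_2N-4N\log_2\log_2N-O(N)\qquad\text{and}\qquad\eta(\bm H)=1 .
\end{equation}
There is a detector for \eqref{model} that uses $N(\log N)^{O(1)}$ operations and gives every user, at every SNR $\gamma$, a bit-error rate
\begin{equation}\label{ber}
{\rm P_e}\le\Q(\sqrt\gamma)+3^N\e^{-2\gamma/3}.
\end{equation}
In particular, ${\rm P_e}\le(1+\e^{-\gamma/10})\Q(\sqrt\gamma)$ for all $\gamma\ge20N$. The statements on efficiency and detection remain true if users are removed.
\end{theorem}
\begin{proof}
Take $\cA=\{0,1\}$ and the seed $(0,1)^T$. The bound on $K$ is \eqref{Kgen}. With $\bm d=(\bm b+\bm 1)/2$ we have
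\begin{equation}\label{shift}
\tfrac12(\bm y+\bm H\bm 1)=\bm H\bm d+\tfrac12\bm n .
\end{equation}
By Lemma~\ref{detector}, $\eta(\bm H)=1$, and user $\mu$ can be in error only if $\|\bm n\|^2\ge\frac32$ or $b_\mu\bm h_\mu^T\bm n\le-1$. The second event has probability $\Q(\sqrt\gamma)$. Since $\gamma\|\bm n\|^2$ is chi-squared with $N$ degrees of freedom, the first has probability at most
\begin{equation}
\e^{-\frac49\cdot\frac32\gamma}\,\mathsf E\,\e^{\frac49\gamma\|\bm n\|^2}=3^N\e^{-2\gamma/3}.
\end{equation}
This proves \eqref{ber}. For $\gamma\ge20N$ the last expression is at most $\e^{-0.61\gamma}$, whereas $\Q(\sqrt\gamma)\ge\e^{-\gamma/2}/(4\sqrt\gamma)$. Their ratio is at most $\e^{-\gamma/10}$ for large $N$. If users are removed, the receiver adds their signatures to $\bm y$ with known data and proceeds as before.
\end{proof}

\subsection{The threshold for arbitrary spreading}

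The next theorem combines Theorem~\ref{main} with a packing bound, which is the Euclidean form of the counting argument in \cite{er}.

\begin{theorem}\label{threshold}
Every real $N\times K$ matrix with unit-norm columns and $K\ge2$ satisfies
\begin{equation}\label{pack}
\eta(\bm H)\le\frac{2K}{\left(2^{(K-1)/N}-1\right)^2}.
\end{equation}
The largest $K$ for which $\eta=1$ is attainable is $\frac12N\log_2N+O(N\log\log N)$, both for real and for binary antipodal signatures. Moreover, let $K,N\to\infty$.
\begin{enumerate}
\item[(a)] If $\limsup\zeta<\frac{\log_23}{2}$, then eventually there are binary antipodal signatures with $\eta=1$.
\item[(b)] If $\liminf\zeta>\frac{\log_23}{2}$, then $\eta\to0$ uniformly over all real unit-norm signatures.
\end{enumerate}
\end{theorem}
\begin{proof}
We may assume that $\eta>0$. Since $\mathsf E\|\bm H\bm b\|^2=K$, at least $2^{K-1}$ data vectors satisfy $\|\bm H\bm b\|^2\le2K$. The open balls of radius $\sqrt\eta$ around their images are disjoint. Comparing volumes gives $2^{K-1}\eta^{N/2}\le(\sqrt{2K}+\sqrt\eta)^N$, which is \eqref{pack}.

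Put $\beta=K/N$. If $\eta=1$, then \eqref{pack} gives $\beta\le\frac12\log_2(\beta N)+O(1)$. Hence $\beta=O(\log N)$, and substituting this back yields
\begin{equation}\label{upper}
\beta\le\tfrac12\log_2N+\tfrac12\log_2\log_2N+O(1).
\end{equation}
Theorem~\ref{main} provides the lower bound.

In case (a), $\beta\le c\log_2K$ eventually, for a constant $c<\frac12$. Thus $\beta\le(c+o(1))\log_2N$ and Theorem~\ref{main} applies. In case (b), $2^\beta\ge K^c$ eventually, for a constant $c>\frac12$. The right-hand side of \eqref{pack} then tends to zero.
\end{proof}

\subsection{Single-user performance at finite SNR}

Asymptotic efficiency does not tell how large the SNR must be. Let $\beta^*(N,\gamma)$ be the largest load $K/N$ for which some real unit-norm signatures and some detector give every user a bit-error rate of at most $2\Q(\sqrt\gamma)$.

\begin{theorem}\label{finite}
Let $\Gamma=\min\{N,\gamma\}$ be sufficiently large. Then, with absolute implied constants,
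\begin{equation}
\tfrac12\log_2\Gamma-4\log_2\log_2\Gamma-O(1)\le\beta^*(N,\gamma)\le\tfrac12\log_2\Gamma+\tfrac12\log_2\log_2\Gamma+O(1).
\end{equation}
The lower bound is attained by explicit signatures and a detector using $N(\log N)^{O(1)}$ operations. If $N$ is a power of two, these signatures can be taken binary antipodal.
\end{theorem}
\begin{proof}
Let $N_0$ be the largest power of two not exceeding $\min\{N,\gamma/40\}$, so that $N_0>\Gamma/80$. Split the chips into intervals with lengths in $[N_0,2N_0)$. Each length is less than $\gamma/20$. Using a separate system from Theorem~\ref{main} on each interval proves the lower bound. If $N$ is a power of two, take all intervals of length $N_0$, with the same matrix $\bm H_0$. An orthogonal transformation turns $\bm I_{N/N_0}\otimes\bm H_0$ into the binary antipodal matrix $\sqrt{N_0/N}\,\bm W_{N/N_0}\otimes\bm H_0$.

For the upper bound, consider an admissible system of load $\beta$. For large $\gamma$, the binary entropy of $2\Q(\sqrt\gamma)$ is at most $1/\gamma$. Fano's inequality for each bit and the capacity of the Gaussian channel give
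\begin{equation}
K(1-1/\gamma)\le I(\bm b;\bm y)\le\frac N2\log_2(1+\beta\gamma).
\end{equation}
Hence $\beta=O(\log\gamma)$, and then $\beta\le\frac12\log_2\gamma+\frac12\log_2\log_2\gamma+O(1)$. This settles the case $\gamma\le N$.

Now let $\gamma>N$, so that $K=O(\gamma\log\gamma)$. Suppose that $2^{K-2}\ge(16K)^{N/2}$. Among the at least $2^{K-1}$ vectors with $\|\bm H\bm b\|^2\le2K$, choose a maximal family of disjoint pairs with $\|\bm H\bm b-\bm H\bm b'\|\le1$. The images of the unpaired vectors are more than $1$ apart, so their number is at most
\begin{equation}
(2\sqrt{2K}+1)^N\le(16K)^{N/2}\le2^{K-2}.
\end{equation}
At least a quarter of all data vectors are therefore paired. Within each pair, the average probability of a block error is at least $\Q(\sqrt\gamma/2)$ for any detector. The union bound over the users gives
\begin{equation}
\tfrac14\Q(\sqrt\gamma/2)\le2K\Q(\sqrt\gamma)\le2K\e^{-3\gamma/8}\Q(\sqrt\gamma/2),
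\end{equation}
where we used that $\Q(x)\e^{x^2/2}$ is decreasing. This is impossible for large $\gamma$. Thus $\beta<\frac12\log_2(16\beta N)+2/N$, which implies \eqref{upper}.
\end{proof}

\subsection{Binary antipodal spreading with small spreading gain}

Theorem~\ref{main} requires very large $N$. We now give a construction with about half as many users that works for every $N=2^J$. It selects a detecting matrix from the minimal vectors of a Barnes--Wall lattice \cite{bw}, by the method of leading coefficients of Lindstr\"om \cite{lind65,lind71}.

Identify $\RR^{2^J}$ with the real functions on $\{0,1\}^J$. Each function has a unique expansion
\begin{equation}\label{mob}
f(\bm z)=\sum_{U\subseteq\{1,\dots,J\}}c_U(f)\prod_{i\in U}z_i,\qquad
c_U(f)=\sum_{V\subseteq U}(-1)^{|U\setminus V|}f(\bm 1_V),
\end{equation}
where $\bm 1_V$ is the indicator vector of $V$. For an integer $e\ge0$, let $\cL_{J,e}$ be the lattice of functions with $c_U(f)\in2^{\lfloor(|U|+e)/2\rfloor}\ZZ$ for all $U$. The following facts are known, and the decoder is that of Micciancio and Nicolosi \cite{mn}.

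\begin{lemma}\label{bwlem}
Every nonzero $f\in\cL_{J,e}$ has $\|f\|^2\ge2^{J+e-1}$. A point of $\cL_{J,e}$ can be recovered in $O(4^J)$ operations from any vector at squared distance less than $2^{J+e-3}$ from it.
\end{lemma}
\begin{proof}
A short proof is included in Appendix C.
\end{proof}

\begin{theorem}\label{short}
For every $N=2^J$ with $J\ge1$ there is an explicit binary antipodal matrix with $K=N(J+3)/4$ columns and $\eta=1$. A detector using $O(N^2)$ operations recovers all bits whenever $\|\bm n\|<1$, and hence has asymptotic efficiency one.
\end{theorem}
\begin{proof}
For $U=\{u_1<\dots<u_{|U|}\}\subseteq\{1,\dots,J\}$ and $0\le t\le\lfloor|U|/2\rfloor$, define the $\pm1$-valued function
\begin{equation}
f_{U,t}(\bm z)=\prod_{i=1}^t(1-2z_{u_{2i-1}}z_{u_{2i}})\prod_{i=2t+1}^{|U|}(1-2z_{u_i}).
\end{equation}
Let these be the columns of $\bm S=\sqrt N\bm H$. Their number is $\sum_U(\lfloor|U|/2\rfloor+1)=N(J+3)/4$. A monomial formed from $l$ of the factors has coefficient $(-2)^l$ and degree at most $2l$. Hence $f_{U,t}\in\cL_{J,1}$.

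By \eqref{shift} and Lemma~\ref{bwlem}, the lattice point $\bm S\bm d$ is recovered whenever $N\|\bm n\|^2/4<2^{J-2}$, that is, whenever $\|\bm n\|<1$. To find $\bm d$, treat the sets $U$ in order of decreasing size, and subtract the columns already decoded. Since $f_{U,t}$ depends only on the variables in $U$, the coefficient $c_U$ of what remains is
\begin{equation}
\sum_td_{U,t}(-2)^{|U|-t}.
\end{equation}
This determines the bits $d_{U,t}$. Working with the coefficients \eqref{mob}, the procedure takes $O(J3^J)=O(N^2)$ operations.

The open unit balls around the points $\bm H\bm b$ are thus disjoint, so $\eta=1$. For fixed $N$, the probability of $\|\bm n\|\ge1$ is $\e^{-\gamma/2+o(\gamma)}$ as $\gamma\to\infty$, which gives the last claim.
\end{proof}

For $N=16$, $64$ and $256$, Theorem~\ref{short} accommodates $28$, $144$ and $704$ users with the minimum distance of orthogonal signatures. Its limiting value $\zeta=\frac{\log_23}{4}\approx0.396$ already exceeds the bound $\frac38$ proved in \cite{smm} for random binary spreading.

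\section{Detecting Matrices for General Alphabets}

Let $\cA$ be a finite set of at least two integers. After a translation we may assume that $\cA\subseteq\{0,\dots,q-1\}$. A matrix is \emph{detecting} for $\cA$ if it is injective on $\cA^K$. Among binary antipodal matrices with $N$ rows, let $K_{\rm det}(N)$ be the largest number of columns of a detecting matrix, and let $K_1(N)$ be the largest number of columns of a matrix with $\eta_\cA=1$. Clearly $K_1(N)\le K_{\rm det}(N)$. We show that the two are asymptotically equal.

Call a pair of positive integers $(p,t)$ \emph{admissible} if there is $\bm u\in\ZZ^t$ with
\begin{equation}
\bm u^T\bm x\not\equiv0\pmod p\qquad\text{for all }\bm x\in\cD^t\setminus\{\bm 0\}.
\end{equation}
Let $\kappa(\cA)$ be the infimum of $p^{1/t}$ over the admissible pairs. The pair $(q,1)$ is admissible, and every admissible pair gives an injection of $\cA^t$ into $\ZZ_p$. Thus
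\begin{equation}
|\cA|\le\kappa(\cA)\le q .
\end{equation}
For $q$-ary pulse amplitude modulation, $\kappa=q$. Since $\kappa$ depends only on $\cD$, it can exceed $|\cA|$. For instance, $\kappa(\{0,1,3\})=\kappa(\{0,1,2,3\})=4$.

Seeds of nearly optimal rate are obtained by adapting Lindstr\"om's method once more.

\begin{lemma}\label{seeds}
For every $\epsilon>0$ there is a seed for $\cA$ of rate at least $(1-\epsilon)/(2\log_2\kappa(\cA))$.
\end{lemma}
\begin{proof}
Fix an admissible pair $(p,t)$ and a corresponding $\bm u$ with $0<u_i<p$. For $l\ge1$, consider the $tl$ integers
\begin{equation}\label{ints}
u_ip^s,\qquad1\le i\le t,\quad0\le s<l .
\end{equation}
A combination of them with coefficients in $\cD$ has modulus less than $qtp^l$. It is nonzero unless all coefficients vanish, as is seen by taking the least $s$ that occurs and reducing modulo $p^{s+1}$.

Let $m=2^J\ge q$, and use the notation \eqref{mob}. For each $U$, let $l_U$ be the largest $l\ge1$ with $qtp^l\le2^{|U|}$, or zero if there is none. The integers \eqref{ints} with $l=l_U$ are at most $2^{|U|-1}$. For nonempty $U$, half of the signs in the formula for $c_U$ are positive. Each of these integers is therefore $c_U(f)$ for some $\{0,1\}$-valued function $f$ of the variables in $U$ alone. Take one such function for each integer and each $U$ as a column of $\bm G$.

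Let $\bm x\in\cD^r$ be nonzero, and let $U$ be a largest set to which a nonzero entry of $\bm x$ belongs. Only the columns belonging to $U$ contribute to $c_U(\bm G\bm x)$, so $0<|c_U(\bm G\bm x)|<2^{|U|}$. The columns of $\bm W_m$ are the functions $\prod_{i\in V}(1-2z_i)$, and their coefficients $c_U$ are multiples of $2^{|U|}$. This proves \eqref{seed}. The number of columns is
\begin{equation}
r=t\sum_Ul_U\ge tm\left(\frac{J/2-\log_2(qt)}{\log_2p}-1\right).
\end{equation}
As $J\to\infty$, the rate $r/(mJ)$ is at least $t/(2\log_2p)-o(1)$. It remains to choose $p^{1/t}$ close to $\kappa(\cA)$.
\end{proof}

\begin{theorem}\label{general}
For every fixed finite set $\cA$ of at least two integers, as $N\to\infty$,
\begin{equation}\label{gen}
K_1(N)\sim K_{\rm det}(N)\sim\frac{N\log_2N}{2\log_2\kappa(\cA)} .
\end{equation}
For every fixed $\epsilon>0$ and all sufficiently large $N$, a fraction $1-\epsilon$ of this number is attained by explicit binary antipodal signatures with $\eta_\cA=1$ and the detector of Lemma~\ref{detector}.
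\end{theorem}
\begin{proof}
The lower bound on $K_1(N)$ and the last claim follow from \eqref{Kgen} and Lemmas~\ref{detector} and~\ref{seeds}. For the upper bound, let $\bm S\in\{\pm1\}^{N\times K}$ be detecting, and put $\mathcal V=\{\bm S\bm x:\bm x\in\cD^K\}$.

The unit cubes centered at the points of $\mathcal V$ have disjoint interiors. Every point in them has the form $\bm S\bm x+\bm z$ with $\|\bm x\|^2\le q^2K$ and $\|\bm z\|^2\le N/4$. They therefore lie in the image of a ball of radius $\sqrt2$ under the matrix $[\,q\sqrt K\bm S,\ \frac12\sqrt N\bm I\,]$. The unit ball of $\RR^N$ has volume at most $(2\pi\e/N)^{N/2}$. Bounding the determinant by the trace, we get
\begin{equation}\label{vol}
|\mathcal V|\le\left(\frac{4\pi\e}{N}\right)^{N/2}\det\left(q^2K\bm S\bm S^T+\frac N4\bm I\right)^{1/2}
\le\left(\frac{4\pi\e q^2K^2}{N}+\pi\e\right)^{N/2}.
\end{equation}

Let $X=\max\{|\mathcal V|,qK\}$, and choose a prime $p$ with $X<p\le2X$. The nonzero vectors of $\mathcal V$ have entries of modulus less than $p$, so they remain nonzero modulo $p$. A uniformly random $\bm w\in\ZZ_p^N$ is orthogonal to any given one of them with probability $1/p$. Hence some $\bm w$ is orthogonal to none of them. Since $\bm S$ is detecting, $\bm u=\bm S^T\bm w$ shows that $(p,K)$ is admissible. Consequently $\kappa(\cA)^K\le2qK|\mathcal V|$. With $\beta=K/N\ge1$, inequality \eqref{vol} now gives
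\begin{equation}
\beta\log_2\kappa(\cA)\le\tfrac12\log_2N+O(1+\log\beta).
\end{equation}
This implies the upper bound in \eqref{gen}.
\end{proof}

For $\cA=\{0,\dots,q-1\}$, the asymptotic formula for detecting matrices goes back to Lindstr\"om \cite{lind65}. Theorem~\ref{general} extends it to all finite integer alphabets. Its main content is that the two notions compared in \cite{smm}, although different for an individual matrix, allow asymptotically the same number of users.

\section{Conclusion}

With designed signatures and equal powers, a synchronous CDMA channel supports $(\frac12+o(1))N\log_2N$ BPSK users at unit asymptotic efficiency, and no more. Binary antipodal chips and a detector of nearly linear complexity suffice. At a large finite SNR, the first-order limit on the load is $\frac12\log_2\min\{N,\gamma\}$. For every finite integer alphabet, passing from unique decodability to unit efficiency costs only a vanishing fraction of the users.

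The coefficient of $N\log_2\log_2N$ in the number of BPSK users is not determined here. Our bounds place it between $-4$ and $\frac12$. It would also be useful to approach the load of Theorem~\ref{main} at the spreading gains covered by Theorem~\ref{short}.

\appendices
\section{}
We prove Lemma~\ref{code}. Fix a basis of $\FF_{2^\lambda}$ over $\FF_2$ and distinct field elements $x_1,\dots,x_{k'},y_1,\dots,y_{2e}$. Let the entry of $\bm\Pi$ in row $(l,s)$ and column $i$ be the $s$th binary coordinate of $1/(y_l+x_i)$. For $\bm u\in\{0,1\}^{k'}$, the vector $\bm\Pi\bm u\bmod2$ then lists the coordinates of the field elements
\begin{equation}
\pi_l=\sum_i\frac{u_i}{y_l+x_i},\qquad1\le l\le2e .
\end{equation}
The polynomial $f(X)=\sum_iu_i\prod_{i'\ne i}(X+x_{i'})$ has degree less than $k'$ and satisfies
\begin{equation}
f(x_i)=u_i\prod_{i'\ne i}(x_i+x_{i'}),\qquad f(y_l)=\pi_l\prod_i(y_l+x_i).
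\end{equation}
Up to known nonzero multipliers, $(\bm u,\bm\pi)$ is thus a word of a Reed--Solomon code of length $n=k'+2e$ and dimension $k'$. Such a code can be decoded from $e$ symbol errors in $n(\log n)^{O(1)}$ field operations \cite{gao}. The multipliers are obtained within the same bound by fast multipoint evaluation.

Reduce the given word modulo $2$. At most $e$ bits are wrong, hence at most $e$ field symbols, and we recover $\bm u=\bm d\bmod2$. Subtract $(\bm u,\bm\Pi\bm u)$, computed over the integers, from the word. Then reduce modulo $m$ and halve each entry, rounding down. The result agrees with $(\bm d_1,\bm\Pi\bm d_1)\bmod(m/2)$, where $\bm d_1=(\bm d-\bm u)/2$, outside the original error positions. After $\log_2m$ such rounds, $\bm d$ is known.

For fixed $s$, the entry in row $(l,s)$ and column $i$ depends only on $y_l+x_i$. Multiplication of a real vector by $\bm\Pi$ or $\bm\Pi^T$ therefore consists of $\lambda$ convolutions on the additive group of $\FF_{2^\lambda}$. Each takes $O(\lambda2^\lambda)$ operations by the fast Walsh transform.

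\section{}
We count the operations in Lemma~\ref{detector}. The numbers $B$, $P$, $L$ and $K/N$ are all $\lambda^{O(1)}$. Call a computation \emph{fast} if it takes $N\lambda^{O(1)}$ operations. The two finite fields can be set up within this bound by exhaustive search for irreducible polynomials.

To compute $\bm A_j\bm x$, we first find its Walsh coefficients in each block of length $h=m^j$. Those with $\alpha\ge1$ are zero or are entries of the vectors $\bm G\bm x_{c,\alpha}$ and $\bm\Pi_j\bm x$. Every block of every column is a single Walsh vector. The coefficients in a block therefore add up to $\bm 1^T\bm x$, which gives the coefficient with $\alpha=0$. A Walsh transform in each block completes the product. So multiplication by $\bm A$ is fast.

Consider $\bm S\bm x$ in frame $p$. The users of group $g$ for which $p$ is a home frame contribute $(\bm A\bm x_g)^{(p)}\otimes\bm\omega_g$ if $p\le R$, and
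\begin{equation}
\Big((\bm A\bm x_g)^{(p)}-\bm 1\sum_{i:\,p(i)\ne p}x_{(g,i)}\Big)\otimes\bm\omega_g
\end{equation}
otherwise. The carriers are added by accumulating at most $K$ coefficients and applying one Walsh transform of length $MB$. Each of the remaining chips equals $\bm 1^T\bm x$. Thus multiplication by $\bm S$ is fast. Transposing these linear steps shows that multiplication by $\bm S^T$ is fast as well. In particular, every signature can be generated in $N\lambda^{O(1)}$ operations.

Step 1 of the detector consists of $B(L-1)$ rounds. Each uses Walsh transforms, searches of constant size, the decoder of Lemma~\ref{code} and one product with some $\bm A_j$. Step 2 uses one product with $\bm S$, one Walsh transform per frame and $O(KP)$ further operations. In Step 3, the vector $\bm H^T(\bm y-\bm H\bm d'')$ allows each of the $O(K)$ candidates to be evaluated in constant time. All three steps are fast.

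\section{}
We prove Lemma~\ref{bwlem} by induction on $J$, for all $e$ simultaneously. The decoder will always return a lattice point. For $J=0$ the lattice is $2^{\lfloor e/2\rfloor}\ZZ$, and rounding suffices.

For $J\ge1$, write $f=(f_0,f_1)$ according to the value of $z_J$. By \eqref{mob}, $f\in\cL_{J,e}$ if and only if $f_0\in\cL_{J-1,e}$ and $f_1-f_0\in\cL_{J-1,e+1}$. This condition is symmetric in $f_0$ and $f_1$, because $\cL_{J-1,e+1}\subseteq\cL_{J-1,e}$. If both halves are nonzero, each has squared norm at least $2^{J+e-2}$. If exactly one is nonzero, it lies in $\cL_{J-1,e+1}$ and has squared norm at least $2^{J+e-1}$. This proves the bound on the norm.

To decode, treat the first half of the received vector in $\cL_{J-1,e}$. Subtract the result from the second half, and decode the difference in $\cL_{J-1,e+1}$. This gives one candidate in $\cL_{J,e}$, and exchanging the halves gives another. If the noise has squared norm less than $2^{J+e-3}$, then on one half it has squared norm less than $2^{J+e-4}$. The candidate that starts from this half is correct by induction. It is also the unique nearest lattice point, so we return the nearer of the two candidates. There are four recursive calls and $O(2^J)$ further operations, for a total of $O(4^J)$.

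\end{document}
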